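# Limits of Certificates for Robust Hyperproperties of Semi-Algebraic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificate methods are commonly backed by a converse theorem: whenever a specification survives small perturbations of the model, a certificate exists. We determine the HyperLTL quantifier prefixes for which such a theorem is possible, allowing any sound and effectively checkable notion of certificate. Systems evolve in discrete time on a compact box, with continuous semi-algebraic dynamics and semi-algebraic labels. Perturbations are time-varying and affect both the dynamics and the measurements. For robustness against continuous perturbations, a converse theorem exists exactly for the prefixes $\forall^*$. For robustness against Borel perturbations, it exists exactly for $\forall^*$ and $\forall^*\exists$. For every prefix of length at least two, truth is undecidable even on instances that are robust in both senses. In particular, we construct polynomial systems with 13 state variables and 13 input values that are either approximately initial-state opaque under all continuous perturbations of size $10^{-3}$ or robustly non-opaque, and no algorithm can tell which.

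## 1. Introduction

Verification of continuous-state systems is undecidable, so practical methods search for a certificate and may return no answer. For safety on compact state sets, the usual explanation is that the difficult instances are fragile. If all nearby systems are safe, a certificate exists, and a sufficiently patient search finds it [Frä99, Rat14, Rat18].

Security requirements often compare several executions. Opacity, for example, asks that every run from a secret state be matched by a similar-looking run from a non-secret state. Such hyperproperties can be written in HyperLTL [CFK+14]. Anand, Murali, Trivedi and Zamani [AMTZ21] introduced augmented barrier certificates to verify them for uncertain dynamical systems. They point out that their method is incomplete and that the exact problem is undecidable. This leaves a basic question: can their certificates, or any others, be made complete for the hyperproperties that hold robustly?

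**Contributions.** We answer this question for every quantifier prefix. We consider continuous semi-algebraic dynamics on a compact box, with semi-algebraic labels. An instance is robust if its truth value is unchanged by all small time-varying perturbations of the dynamics and measurements. The answer depends on whether these perturbations must be continuous.

| Prefix | Converse theorem (continuous) | Converse theorem (Borel) | Robust instances decidable (Borel) |
|---|---|---|---|
| $\forall$ | yes | yes | yes |
| $\exists$ | no | yes | yes |
| $\forall^k$, $k\ge2$ | yes | yes | no |
| $\forall^k\exists$, $k\ge1$ | no | yes | no |
| all others | no | no | no |

With continuous perturbations, the robust instances are undecidable for every prefix.

The negative entries apply to all effectively checkable certificates. For prefixes of length at least two, they hold for polynomial systems of fixed dimension with finite input sets. For one quantifier, our counterexamples are autonomous and semi-algebraic, but not polynomial. The positive entries use games on finite partitions.

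The central example concerns approximate initial-state opacity, the first case study of [AMTZ21]. We construct polynomial systems in which a matching run exists because a certain loop cannot be contracted. Continuous perturbations cannot remove this obstruction, but recognizing it requires solving the word problem for a group. Consequently, if ZFC is consistent, one of these systems is opaque under all continuous perturbations of size $10^{-3}$, while ZFC cannot prove it opaque. The proofs are collected in the Appendix.

**Related Literature.** Robustness has been used to recover decidability or completeness for safety and reachability [Frä99, AB01, Rat14, BB23], barrier certificates [Rat18], and linear-time control synthesis [Liu17]. Recently, Neumann [Neu25] decided the robust instances of the escape problem for a single initial point. Platzer and Qian [PQ26] gave a complete axiomatization of robust safety for polynomial differential equations over bounded horizons. These results concern individual trajectories. The negative results of [HR00] use a different notion of robustness, and the robust machine simulations of [GZ23] use an unbounded state space.

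For hyperproperties, barrier conditions for opacity appear in [LZ21], and finite-horizon stochastic versions in [CZC+26]. Prophecy variables make game-based verification complete for $\forall^*\exists^*$ formulas on finite systems [BF22].

Our proofs build on two earlier ideas. First, Franek and Krčál [FK15] used topological extension problems to show that one cannot decide whether a system of equations remains solvable under all perturbations of a prescribed size. Their unperturbed problem is decidable. We also use an extension problem, but the inputs of our system can construct an extension whenever one exists. This makes the unperturbed truth value undecidable on robust instances.

Second, Finkbeiner et al. [FHL+18], building on distributed synthesis [PR90], showed that HyperLTL realizability is decidable for $\exists^*$ and $\exists^*\forall$, and undecidable for $\forall^*$ and $\forall\exists$. Our Borel classification mirrors theirs, since a falsifying perturbation acts as an implementation of the negated formula. Our treatment of coinciding runs follows their $\exists^*\forall$ argument. Their undecidability results do not imply ours: we need one explicit dynamical system that robustly satisfies the negated formula whenever any nearby system satisfies it.

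## 2. Problem Definition

We write $\|\cdot\|$ for the maximum norm and use it for distances and diameters. For $z\in\mathbb R^2$, $|z|$ is the Euclidean norm. Semi-algebraic sets and maps are given by first-order formulas over the reals with rational coefficients. First-order statements about them are decidable [Tar51].

### 2.1. Systems and Specifications

A *system* is a tuple $\mathfrak S=(X,W,f)$. The state set $X\subset\mathbb R^n$, $n\ge1$, is a compact box with rational corners and nonempty interior. The input set $W$ is nonempty, compact and semi-algebraic. The map $f:X\times W\to X$ is continuous and semi-algebraic.

The system is *polynomial* if $f$ is a polynomial map with rational coefficients. We identify a finite input set with $\{1,\dots,|W|\}$. By interpolation, it then suffices that each $f(\cdot,w)$ be such a map.

A *specification* is a HyperLTL formula
$$\phi=\mu_1\pi_1\cdots\mu_p\pi_p\,\psi,\qquad p\ge1,\quad \mu_i\in\{\forall,\exists\},$$
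where $\psi$ is an LTL formula over a finite set $\mathsf{AP}$. Its *prefix* is $\mu_1\cdots\mu_p$. We write $\mathsf X$ for "next" and $\mathsf G$ for "always".

As in the opacity example of [AMTZ21], an atomic proposition may compare runs. It is a semi-algebraic subset of $X^p$, and the propositions together define a labeling $L:X^p\to2^{\mathsf{AP}}$. For $a\subseteq X$, the proposition $a_{\pi_i}$ states that the $i$-th component lies in $a$. An *instance* is a triple $\mathfrak P=(\mathfrak S,L,\phi)$.

### 2.2. Perturbations

**Definition 2.1 (Perturbation).** An *$\varepsilon$-perturbation* of $\mathfrak S$ is a sequence of Borel maps $g_t:X\times W\to X$ and $h_t:X\to X$, $t\ge0$, such that
$$\|g_t(x,w)-f(x,w)\|\le\varepsilon,\qquad \|h_t(x)-x\|\le\varepsilon$$
for all $t,x,w$. It is *continuous* if each of these maps is continuous.

A *run* starts at any $x(0)\in X$ and obeys $x(t+1)=g_t(x(t),w(t))$ for some inputs $w(t)\in W$. Its *measured state* is $h_t(x(t))$. The quantifiers of $\phi$ range over the runs of one and the same perturbation, and $\psi$ is evaluated on the sequence
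$$L\big(h_t(x_1(t)),\dots,h_t(x_p(t))\big),\qquad t=0,1,\dots$$
The *nominal* system has $g_t=f$ and $h_t=\mathrm{id}$. An instance is *true* if the nominal system satisfies $\phi$.

**Definition 2.2 (Robustness).** An instance is *B-robustly true* if, for some $\varepsilon>0$, every $\varepsilon$-perturbation satisfies $\phi$. It is *C-robustly true* if, for some $\varepsilon>0$, every continuous $\varepsilon$-perturbation does. Robust falsity is defined using $\neg\phi$. An instance is *B-robust* if it is B-robustly true or B-robustly false, and likewise for *C-robust*.

B-robustness implies C-robustness.

**Remark 2.3 (Finite horizons).** For all $T$ and $\kappa>0$ there is an $\varepsilon>0$ with the following property. Up to time $T$, the measured states of any run of any $\varepsilon$-perturbation stay within $\kappa$ of the nominal run with the same initial state and inputs. This follows by induction from the uniform continuity of $f$.

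### 2.3. Converse Theorems

**Definition 2.4 (Certificate scheme).** A *certificate scheme* is a decidable relation between instances and finite strings, called certificates, such that every instance with a certificate is true. A class of instances *admits a C-converse theorem* if some scheme has a certificate for each C-robustly true instance in the class. *B-converse theorems* are defined in the same way.

This covers every sound rule whose premises are first-order conditions on finitely many polynomial or piecewise polynomial functions, such as the barrier inequalities of [AMTZ21]. The string specifies a template, and the existence of real coefficients is decidable. It also covers effectively checkable abstractions and derivations in sound formal systems.

**Problem 2.5.** Which prefixes admit a converse theorem? For which prefixes does some algorithm return the correct truth value on every robust instance?

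All our negative answers use the following observation.

**Lemma 2.6.** *Let $E$ be recursively enumerable and undecidable, and let $(\mathfrak P_j)$ be a computable family of instances. Suppose that $\mathfrak P_j$ is B-robustly false for $j\in E$ and C-robustly true for $j\notin E$. Then the family admits no C-converse theorem, and truth is undecidable on its members, all of which are C-robust. The same holds with B in place of C.*

## 3. Topological Obstructions to Certification

### 3.1. Loops and Fillings

By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem [Boo59]. Fix a finite connected two-dimensional simplicial complex $K$ with this fundamental group. By general position, realize it in $(0,1)^5$ with rational vertices. The set of null-homotopic edge loops of $K$ is recursively enumerable and undecidable.

We also fix a rational $\beta>0$ and a continuous semi-algebraic map $R:[0,1]^5\to[0,1]^5$ that restricts to a retraction of
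$$N=\{v\in[0,1]^5:\operatorname{dist}(v,K)\le\beta\}$$
onto $K$. To obtain them, triangulate the cube rationally so that a subdivision of $K$ is a full subcomplex. Let $\lambda_a$ be the barycentric coordinates, and put
$$R(v)=\frac{\sum_a\lambda_a(v)\,a}{\max\{\sum_a\lambda_a(v),\,1/2\}},$$
where the sums run over the vertices in $K$. Choose $\beta$ so that $\sum_a\lambda_a\ge1/2$ on $N$.

We represent an edge loop by a continuous semi-algebraic map $\gamma:\mathbb R^2\setminus\{0\}\to K$. It traverses the loop piecewise linearly along the boundary of $[-1,1]^2$ and is constant on rays.

Consider registers $y\in[0,1]^2$, $s\in[0,1]$, $v\in[0,1]^5$ and the set $I$ of eleven instructions
$$s\leftarrow1,\quad s\leftarrow s/2,\quad s\leftarrow sy_j,\quad s\leftarrow s(1-y_j),\quad v_i\leftarrow v_i(1-s),$$
with $j\le2$ and $i\le5$. Each instruction leaves the other registers unchanged. For $z\in[-1,1]^2$, initialize
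$$y=(z+\mathbf 1)/2,\qquad s=1,\qquad v=\mathbf 1,\tag{3.1}$$
where $\mathbf1$ is the all-ones vector. Let $V_u(z)$ be the value of $v$ after executing the word $u\in I^*$. We call $u$ a *filling* of $\gamma$ if, for all $z\in[-1,1]^2$,
$$\operatorname{dist}(V_u(z),K)\le\beta/2,\qquad |z|\ge\tfrac12\ \Rightarrow\ \|V_u(z)-\gamma(z)\|\le\beta/2.\tag{3.2}$$

**Lemma 3.1.** *It is decidable whether a given word is a filling of $\gamma$. Every null-homotopic loop has a filling.*

### 3.2. Approximate Initial-State Opacity

Define disjoint compact semi-algebraic subsets of $[-1,1]^2\times[0,1]^5$ by
$$
\begin{aligned}
Y_1&=\{(z,v):\operatorname{dist}(v,K)\le\tfrac\beta2\ \text{ and }\ (|z|\le\tfrac12\text{ or }\|v-\gamma(z)\|\le\tfrac\beta2)\},\\
Y_0&=\{(z,v):\operatorname{dist}(v,K)\ge\beta\ \text{ or }\ (|z|\ge\tfrac34\text{ and }\|v-\gamma(z)\|\ge\beta)\}.
\end{aligned}
$$
By Weierstrass approximation, there is a rational polynomial $P$ such that
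$$0\le P\le1\text{ on the box},\qquad P\ge\tfrac45\text{ on }Y_1,\qquad P\le\tfrac15\text{ on }Y_0.$$
These conditions are decidable, so $P$ can be computed from $\gamma$ by enumeration.

The system $\mathfrak S_\gamma$ has state $(z,y,s,v,c,r,o)$, with $z\in[-1,1]^2$, registers $y,s,v$ as above, $c,o\in[0,1]$ and $r\in[1,13]$. Its input set is $I\cup\{\mathsf{load},\mathsf{test}\}$. Under input $w$,
$$
\begin{aligned}
z^+&=\Big(1+\tfrac1{16}\big(|z|^2-\tfrac14\big)\big(1-|z|^2\big)\Big)z,\qquad r^+=w,\\
(c^+,o^+)&=\begin{cases}\big(1,\ (1-c)P(z,v)\big)&\text{if }w=\mathsf{test},\\ \big(3c^2-2c^3,\ 0\big)&\text{otherwise.}\end{cases}
\end{aligned}
$$
The registers $(y,s,v)$ execute $w$ if $w\in I$, are set by (3.1) if $w=\mathsf{load}$, and are unchanged if $w=\mathsf{test}$. Only $P$ depends on $\gamma$.

The secret initial states are $\mathsf{sec}=\{c\ge9/10\}$, and the non-secret initial states are $\mathsf{nsec}=\{c\le1/10\}$. The intruder observes $(r,o)$ with precision $1/2$. With $\mathsf{near}=\{\|(r_1,o_1)-(r_2,o_2)\|\le1/2\}$, approximate initial-state opacity is the formula
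$$\phi_{\rm op}=\forall\pi_1\exists\pi_2\ \big(\mathsf{sec}_{\pi_1}\to(\mathsf{nsec}_{\pi_2}\wedge\mathsf G\,\mathsf{near})\big).$$

Informally, the secret run publishes a program through $r$, and the matching run has to execute it. The matching run stays hidden by choosing an initial $z$ at which the program fails to fill $\gamma$. The variable $c$ ensures that only the first test matters.

**Theorem 3.2 (Opacity).** *The polynomial system $\mathfrak S_\gamma$ has 13 state variables and 13 input values, and is computable from $\gamma$.*

1. *If $\gamma$ is not null-homotopic, every continuous $10^{-3}$-perturbation of $\mathfrak S_\gamma$ satisfies $\phi_{\rm op}$.*
2. *If $\gamma$ is null-homotopic, $\phi_{\rm op}$ is B-robustly false for $\mathfrak S_\gamma$.*

**Corollary 3.3.** *For these polynomial systems, opacity admits no C-converse theorem and is undecidable on C-robust instances. For every consistent, computably axiomatized extension of ZFC, some $\mathfrak S_\gamma$ is opaque under all continuous $10^{-3}$-perturbations, yet the theory does not prove its nominal opacity.*

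**Remark 3.4.** A proposition comparing two states is not essential. Put $\mathsf{in}^w=\{|r-w|<1/2\}$ and $\mathsf{high}=\{o>1/2\}$. The same proof works if $\mathsf G\,\mathsf{near}$ is replaced by the requirement that both runs agree on these propositions at all times $t\ge1$.

### 3.3. A Single Existential Quantifier

Without a universal run to supply the filling, the system has to search for one itself.

**Theorem 3.5.** *There is an $\varepsilon_1>0$ such that from $\gamma$ one can compute an autonomous system of dimension 17, with continuous semi-algebraic dynamics, and a specification*
$$\exists\pi\ (\mathsf{init}_\pi\wedge\mathsf X\mathsf G\,\neg\mathsf{cap}_\pi)$$
*with the following properties. If $\gamma$ is not null-homotopic, every continuous $\varepsilon_1$-perturbation satisfies the specification. Otherwise it is B-robustly false.*

Thus, in contrast with the single-point problem of [Neu25], robustness does not allow one to decide whether some trajectory from a box avoids a target forever.

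## 4. Obstructions under Borel Perturbations

The previous section relies on continuity. The next construction works for all perturbations. It uses two runs to express that a system counts correctly.

Let $M$ be a deterministic two-counter machine with state set $Q$, initial state $q_0$ and halting state $q_H$. Its transition function
$$\Delta:Q\times\{0,1\}^2\to Q\times\{-1,0,1\}^2$$
reads which counters are zero and returns the next state and the counter increments. Halting from zero counters is undecidable [Min67].

The system $\mathfrak S_M$ has inputs $w=(q,d_1,\dots,d_4)\in W=Q\times\{-1,0,1\}^4$ and state $(\xi_0,\dots,\xi_4,r)\in[0,1]^5\times[1,|W|]$. Its dynamics are
$$\xi_0^+=\xi_0/2,\qquad \xi_i^+=2^{-1-d_i}\xi_i\quad(1\le i\le4),\qquad r^+=w.$$
Its propositions are
$$\mathsf{init}=\{\xi_0,\dots,\xi_4\ge\tfrac9{10}\},\qquad \mathsf{in}^w=\{|r-w|<\tfrac12\},\qquad a_i=\{\tfrac34\xi_0<\xi_i<\tfrac32\xi_0\}.$$

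In every $\frac1{10}$-perturbation, the label at time $t+1$ identifies the input $w(t)$. Call a run *initial* if its first label contains $\mathsf{init}$. Every input sequence has an initial run, obtained by starting with all $\xi_i=1$.

We call $d_i(\cdot)$ the $i$-th *track* and write $n_i(t)=\sum_{s<t}d_i(s)$. Let the flag $a_i(t)\in\{0,1\}$ be the measured truth value of $a_i$. It is *correct* if $a_i(t)=1\Leftrightarrow n_i(t)=0$. Tracks 1 and 2 will run $M$, and tracks 3 and 4 will check the flags.

A run is *live at $t$* if it is initial, $q(0)=q_0$, $q(s)\ne q_H$ for all $s\le t$, and
$$(q(s+1),d_1(s),d_2(s))=\Delta(q(s),a_1(s),a_2(s))\tag{4.1}$$
for all $s<t$. A run that is live at $t$ is live at all earlier times. A track is *mixed at $t$* if both $+1$ and $-1$ occur in it before time $t$.

Let $\mathsf{base}(\pi)$ be the conjunction of the following conditions.

- **(H)** There is a time at which $\pi$ is not live.
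- **(E)** If $\pi$ is live at $t$ and $(d_3,d_4)=(d_1,d_2)$ at all times before $t$, then $(a_3(t),a_4(t))=(a_1(t),a_2(t))$.
- **(U)** If $\pi$ is live at $t$ and track $i\in\{3,4\}$ is not mixed at $t$, then $a_i(t)=1$ exactly when $d_i(s)=0$ for all $s<t$.

The *reduct* of an input sequence is obtained as follows. In each of tracks 3 and 4, replace the first $+1$ and the first $-1$, where present, by $0$. We use two conditions on pairs of runs.

- $\mathsf{red}(\pi,\pi')$: the run $\pi'$ is initial, and its input sequence is the reduct of that of $\pi$.
- $\mathsf{same}(\pi,\pi')$: whenever $\pi$ is live at $t$, the runs agree on $a_1(t)$ and $a_2(t)$. They also agree on $a_i(t)$ for each $i\in\{3,4\}$ whose track in $\pi$ is mixed at $t$.

All these conditions are first-order properties of the label sequences over $(\mathbb N,<)$. Every such property can be effectively expressed in LTL [GPSS80]. We therefore obtain HyperLTL formulas
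$$
\begin{aligned}
\theta_\forall&=\forall\pi\forall\pi'\ \big(\mathsf{base}(\pi)\wedge(\mathsf{red}(\pi,\pi')\to\mathsf{same}(\pi,\pi'))\big),\\
\theta_\exists&=\forall\pi\exists\pi'\ \big(\mathsf{base}(\pi)\wedge\mathsf{red}(\pi,\pi')\wedge\mathsf{same}(\pi,\pi')\big).
\end{aligned}
$$

**Theorem 4.1.** *If $M$ halts, both $\theta_\forall$ and $\theta_\exists$ are B-robustly true for $\mathfrak S_M$. If $M$ does not halt, every $\frac1{10}$-perturbation of $\mathfrak S_M$ violates both.*

The system has dimension six and is affine for each input. The negations of the two formulas have prefixes $\exists\exists$ and $\exists\forall$, and Lemma 2.6 applies to them.

## 5. Classification of Quantifier Prefixes

### 5.1. Certificates for the $\forall^*\exists$-Fragment

Let $\phi=\forall\pi_1\cdots\forall\pi_k\exists\pi_{k+1}\psi$ with $k\ge0$. A universal formula is put in this form by adding an unused last variable.

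For rational $\eta>0$, partition $X$ into a finite grid $\mathcal C$ of cells with nonempty interior and diameter at most $\eta$. Intersecting $W$ with a grid gives a finite partition $\mathcal U$ into nonempty semi-algebraic sets of diameter at most $\eta$. For $C\in\mathcal C$ and $U\in\mathcal U$, let $\operatorname{Post}(C,U)$ be the set of cells that meet $f(C\times U)$.

Let $\omega$ be the modulus of continuity of $f$, and put $\varepsilon(\eta)=\eta+\omega(\eta)$. Then $\varepsilon(\eta)\to0$ as $\eta\to0$, and
$$x\in C,\ \ w\in U,\ \ x'\in C'\in\operatorname{Post}(C,U)\quad\Longrightarrow\quad\|x'-f(x,w)\|\le\varepsilon(\eta).\tag{5.1}$$

The *type* $\tau$ of a tuple $a\in X^k$ consists of

- the cells $C_i(\tau)$ containing $a_i$, for $i\le k$;
- the labels $\ell_i(\tau)=L(a,a_i)$, for $i\le k$;
- the sets of labels $\Lambda(\tau,C)=\{L(a,x):x\in C\}$, for $C\in\mathcal C$.

A sequence of types $\tau_0\tau_1\cdots$ is *admissible* if for all $i,t$ there is a $U$ with $C_i(\tau_{t+1})\in\operatorname{Post}(C_i(\tau_t),U)$.

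Each admissible sequence defines a game between a verifier, Eloise, and a spoiler, Abelard. Both know the whole sequence. Eloise first places a token on a cell or on an index $i\le k$. A token on $i$ means that she is copying the $i$-th universal run. Round $t$ has two steps.

1. If the token is on $i$, the *current cell* is $C_i(\tau_t)$ and the label is $\ell_i(\tau_t)$. If the token is on a cell $C$, this is the current cell, and Abelard chooses the label from $\Lambda(\tau_t,C)$.
2. If the token is on an index, Eloise may leave it there. If she declines, or if the token is on a cell, she chooses $U\in\mathcal U$. Abelard then moves the token to a cell in $\operatorname{Post}(C,U)$, where $C$ is the current cell.

Eloise wins a play if its label sequence satisfies $\psi$. We say that $\eta$ *certifies* the instance if she has a winning strategy for every admissible sequence.

**Lemma 5.1 (Soundness).** *It is decidable whether $\eta$ certifies an instance. If it does, the instance is true.*

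**Lemma 5.2 (Completeness).** *If $\eta$ does not certify the instance, some $\varepsilon(\eta)$-perturbation violates $\phi$. If the original formula is universal, some continuous $2\varepsilon(\eta)$-perturbation violates it.*

### 5.2. The Classification

**Theorem 5.3.** *Fix a prefix $\mu$ of length $p\ge1$, and consider the instances of Section 2 with this prefix.*

1. *They admit a C-converse theorem if and only if $\mu=\forall^p$.*
2. *They admit a B-converse theorem if and only if $\mu=\forall^p$ or $\mu=\forall^{p-1}\exists$.*
3. *Truth is decidable on the B-robust instances if and only if $p=1$.*
4. *Truth is undecidable on the C-robust instances.*

*For $p\ge2$, all negative statements hold for polynomial systems of dimension at most 13 with finite input sets.*

## 6. Discussion and Conclusion

### 6.1. Scope of the Results

Shrinking the class of perturbations only creates more robust instances. The negative results therefore also hold for time-invariant, smooth or polynomial perturbations, and for exact measurements. The positive results use both time variation and measurement errors, and we do not claim them without these.

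In the families to which we apply Lemma 2.6, the true instances share a fixed margin, whereas the margin of a false instance depends on the instance. Our polynomial examples have finite input sets. We leave open the case of polynomial dynamics with a box of inputs, the polynomial version of Theorem 3.5, and the least dimension in which Theorem 3.2 holds.

### 6.2. Conclusion

Richer templates cannot make effectively checkable barrier methods complete for all robustly true hyperproperties. For opacity they must miss polynomial systems that tolerate every continuous perturbation of a fixed size. Completeness is recovered if opacity also tolerates discontinuous perturbations, such as quantization errors. Once an existential quantifier is followed by any other quantifier, even that assumption is insufficient.

## 7. Appendix

### 7.1. Proof of Lemma 2.6

The instance $\mathfrak P_j$ is true exactly when $j\notin E$, so deciding truth would decide $E$. If a converse theorem held, $\mathfrak P_j$ would have a certificate exactly when $j\notin E$. Enumerating certificates would then enumerate the complement of $E$, and $E$ would be decidable. ∎

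### 7.2. Proof of Lemma 3.1

The map $V_u$ is a rational polynomial map computable from $u$. Hence (3.2) is a decidable first-order statement.

We next show that the maps $V_u$ uniformly approximate every continuous $H:[-1,1]^2\to(0,1)^5$. Regard $-\log H_i$ as a positive continuous function of $y\in[0,1]^2$. Its Bernstein polynomials converge to it uniformly. Each is a finite sum $\sum_l\alpha_lB_l$, where $\alpha_l\ge0$ and $B_l$ is a product of factors $y_j$ and $1-y_j$.

For any $m\ge1$, the instructions can set $s=2^{-m}B_l(y)$ without changing $v$. Executing $v_i\leftarrow v_i(1-s)$ a total of $\lfloor2^m\alpha_l\rfloor$ times then multiplies $v_i$ by
$$(1-2^{-m}B_l)^{\lfloor2^m\alpha_l\rfloor}.$$
Since $0\le B_l\le1$, this factor tends uniformly to $e^{-\alpha_lB_l}$ as $m\to\infty$. Treating each $l$ and each coordinate $i$ in turn proves the approximation claim.

If $\gamma$ is null-homotopic, its restriction to $\{|z|\ge1/2\}$ extends to a continuous map $H:[-1,1]^2\to K\subset(0,1)^5$. Any $u$ with $\sup_z\|V_u(z)-H(z)\|\le\beta/2$ is a filling. ∎

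### 7.3. Proof of Theorem 3.2

**The dynamics.** On $[-1,1]^2$, the factor multiplying $z$ is at least $1-7/64$. Thus $z^+$ is a positive multiple of $z$, and $|z^+|=F(|z|)$, where
$$F(\rho)=\rho+\tfrac1{16}\rho(\rho^2-\tfrac14)(1-\rho^2).$$
For $0\le\rho\le\sqrt2$,
$$F'(\rho)=1+\tfrac1{16}\big(-5\rho^4+\tfrac{15}4\rho^2-\tfrac14\big)\ge1-\tfrac{51}{64}>0.$$
Moreover, $F(1/2)=1/2$, $F(1)=1$ and $F(3/4)=3/4+105/16384$. Therefore
$$|z|\le\tfrac12\Rightarrow|z^+|\le\tfrac12,\qquad |z|\ge\tfrac34\Rightarrow|z^+|>\tfrac34+0.006.\tag{7.1}$$
The unit disc is invariant, and outside it the factor is at most 1. Hence the square is invariant. The other updates also preserve their intervals, so $\mathfrak S_\gamma$ is a polynomial system on the stated box.

The function $3c^2-2c^3$ is increasing on $[0,1]$. It is at most $c$ on $[0,1/2]$ and equals $0.896$ at $c=4/5$. In particular, $\{c\ge4/5\}$ is invariant under every $10^{-3}$-perturbation.

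**Part 1.** Let $\varepsilon=10^{-3}$, and fix a continuous $\varepsilon$-perturbation. Let $x_1$ be a run whose measured initial state is secret, and let $w(\cdot)$ be its inputs. Then $c_1(t)\ge4/5$ for all $t$, so $0\le o_1(t)\le1/5+\varepsilon$ for all $t\ge1$.

For $\zeta$ in the closed unit disc $D$, let $x^\zeta$ be the run with the same inputs that starts with $z=\zeta$, $c=0$, and all other coordinates as in $x_1(0)$. Its measured initial state is non-secret, and $\mathsf{near}$ holds at time 0. At every time $t\ge1$, both measured $r$-coordinates are within $2\varepsilon$ of $w(t-1)$. It therefore suffices to find a $\zeta$ such that
$$o^\zeta(t)\le\tfrac15+\varepsilon\qquad\text{for all }t\ge1.\tag{7.2}$$

If $\mathsf{test}$ never occurs, any $\zeta$ works. Otherwise let $T$ be its first occurrence. From time $T+1$ on we have $c^\zeta\ge4/5$, so (7.2) can fail only at $t=T+1$. It holds there too if $(z^\zeta(T),v^\zeta(T))\in Y_0$.

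Suppose that no $\zeta\in D$ has this property. Then $\zeta\mapsto v^\zeta(T)$ is a continuous map $D\to N$. Its restriction to $\partial D$ is thus null-homotopic in $N$.

Now let $\zeta\in\partial D$. Each step changes $z$ by a positive scaling followed by an error of Euclidean norm at most $\sqrt2\,\varepsilon<0.006$. By (7.1), $|z^\zeta(t)|\ge3/4$ for all $t$. Applying first the scaling and then the error gradually gives a homotopy between successive loops that avoids the origin. Hence $\zeta\mapsto z^\zeta(T)$ is homotopic in $\mathbb R^2\setminus\{0\}$ to the inclusion of $\partial D$. It follows that $\zeta\mapsto\gamma(z^\zeta(T))$ is homotopic in $K$ to the loop $\gamma$.

Since $|z^\zeta(T)|\ge3/4$ and the pair is not in $Y_0$, we have
$$\|v^\zeta(T)-\gamma(z^\zeta(T))\|<\beta\qquad(\zeta\in\partial D).$$
The straight-line homotopy between these two loops stays in $N$. Thus $\gamma$ is null-homotopic in $N$. Applying $R$ shows that it is null-homotopic in $K$, a contradiction.

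**Part 2.** Let $u$ be a filling of $\gamma$. Take an input sequence beginning with $\mathsf{load}\,u\,\mathsf{test}$, and let $T$ be the time of this test.

Consider a nominal run with these inputs and $c(0)\le1/5$. Then $c(T)\le1/5$ and $v(T)=V_u(z(0))$. If $|z(T)|>1/2$, then $|z(0)|>1/2$ by (7.1). In that case $\gamma(z(T))=\gamma(z(0))$, because both points lie on the same ray. By (3.2), $(z(T),v(T))\in Y_1$ in all cases. Hence $o(T+1)\ge(4/5)^2=0.64$. A nominal run with the same inputs and $c(0)=1$ has $o(T+1)=0$.

Choose $\varepsilon\le10^{-3}$ by Remark 2.3, for horizon $T+1$ and $\kappa=1/20$. In any $\varepsilon$-perturbation, let $x_1$ start with $c=1$ and use these inputs. It is measured as secret.

Suppose that $x_2$ is a witness for it. Then $c_2(0)\le1/10+\varepsilon\le1/5$. Closeness of the measured $r$-coordinates gives $|w_1(t)-w_2(t)|\le1/2+4\varepsilon<1$, so the two runs have the same inputs. At time $T+1$, the measured value of $o_1$ is at most $0.05$, and that of $o_2$ is at least $0.59$. This contradicts $\mathsf{near}$. ∎

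### 7.4. Proof of Corollary 3.3

The first assertion follows from Theorem 3.2 and Lemma 2.6.

If $\gamma$ is null-homotopic, ZFC proves this by exhibiting a finite combinatorial contraction. The proof of Theorem 3.2 is a proof in ZFC, so ZFC then proves that $\mathfrak S_\gamma$ is not opaque. A consistent extension therefore proves opacity only for loops that are not null-homotopic. The loops for which it does so form a recursively enumerable set, whereas the set of all loops that are not null-homotopic is not recursively enumerable. Any loop in the difference has the required property. ∎

### 7.5. Proof of Theorem 3.5

**Construction.** By Lemma 3.1, a program can search for a filling of $\gamma$. Using the simulation of Turing machines by two-counter machines [Min67], implement this search by a machine with states $1,\dots,m$, started in state 1 with zero counters. Each state carries an output in $I\cup\{\mathsf{idle},\mathsf{fire}\}$. If the machine finds a filling $u$, it outputs $u$ and then $\mathsf{fire}$, with idle steps in between. All its other outputs are idle.

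The state is $(q,k_1,k_2,y,s,v,c,b)$. Here $q\in[0,m]$, $k_1,k_2,c\in[0,1]$, $b\in[0,1]^5$, and $(y,s,v)$ are as in Section 3.1. The dimension is 17. Write $z=2y-\mathbf1$.

A counter value $n$ is stored as $k_i=2^{-n}$. We first prescribe the update of $(q,k_1,k_2,y,s,v)$ on finitely many disjoint closed boxes, some of them degenerate.

- On $\{q\le1/3\}$, keep $y$ and set all the other coordinates to 1.
- Suppose that $q$ is a positive integer and that each $k_i$ either equals 1 or lies in $[0,1/2]$. This determines the state and zero tests of the machine. Perform its step, halving $k_i$ for an increment and doubling it for a decrement. A zero counter is never decremented. If the output of state $q$ lies in $I$, execute it on $(y,s,v)$, and otherwise keep these registers.

On each box $B_j$ the update is polynomial, with values in $[1,m]\times[0,1]^{10}$. Extend it by precomposing with the coordinatewise projection onto $B_j$. Average these extensions with weights proportional to $\prod_{l\ne j}\operatorname{dist}(\cdot,B_l)$. The result is a continuous semi-algebraic map with the prescribed values, and it satisfies $q^+\ge1$ everywhere.

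Write $[a]=\min\{1,\max\{0,a\}\}$. Let $\lambda:[0,m]\to[0,1]$ be piecewise linear, equal to 1 at states with output $\mathsf{fire}$ and to 0 at the other integers. Set
$$
(c^+,b^+)=\begin{cases}
\big([2|z|-1],\ \ [2|z|]\,\gamma(z)\big)&q\le\frac13,\\[2pt]
\big(\max\{[2c],\lambda(q)\},\ \ R\big(b+\lambda(q)(1-[2c])(v-b)\big)\big)&q\ge\frac23.
\end{cases}
$$
At $z=0$, the product $[2|z|]\gamma(z)$ is taken to be 0, which makes it continuous. For $1/3<q<2/3$, take the convex combination of the two expressions with weights linear in $q$. Finally, let
$$\mathsf{init}=\{q\le\tfrac16\},\qquad\mathsf{cap}=\{c\ge\tfrac34,\ \operatorname{dist}(b,K)\le\tfrac\beta2\},\qquad\varepsilon_1=\min\{\tfrac\beta4,\tfrac1{10}\}.$$

**Null-homotopic loops.** Every nominal run with $q(0)\le1/3$ simulates the machine from time 1 and keeps $z$ constant. It reaches the output $\mathsf{fire}$ at a time $T$ independent of the initial state, with $v(T)=V_u(z)$.

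If $|z|\le1/2$, then $c(t)=0$ for $1\le t\le T$, and $b(T+1)=R(V_u(z))\in K$. If $|z|\ge1/2$, then $b(t)=\gamma(z)$ for $1\le t\le T$. The segment from $\gamma(z)$ to $V_u(z)$ lies in $N$, so again $b(T+1)\in K$. In both cases $c(T+1)=1$.

For a small perturbation, a run measured in $\mathsf{init}$ at time 0 has $q(0)\le1/3$. By Remark 2.3, if the perturbation is small enough, every such run is measured in $\mathsf{cap}$ at time $T+1$. The specification is therefore B-robustly false.

**Other loops.** Fix a continuous $\varepsilon_1$-perturbation. Every run has $q(t)\ge2/3$ for $t\ge1$. Consider the relatively open set
$$O=\{c>\tfrac12,\ \operatorname{dist}(b,K)<\beta\}.$$
Every state measured in $\mathsf{cap}$ lies in $O$. If $x(t)\in O$ and $t\ge1$, then $[2c(t)]=1$, so
$$c(t+1)\ge1-\varepsilon_1,\qquad\|b(t+1)-R(b(t))\|\le\varepsilon_1.\tag{7.3}$$
In particular, $x(t+1)\in O$.

For $\zeta\in D$, let $x^\zeta$ start with $z=\zeta$ and all coordinates other than $y$ equal to 0. These runs are measured in $\mathsf{init}$ at time 0. Suppose that each is measured in $\mathsf{cap}$ at some time $t\ge1$. Then the open sets $\{\zeta:x^\zeta(t)\in O\}$, $t\ge1$, increase and cover $D$. By compactness, there is a $T\ge1$ with $x^\zeta(T)\in O$ for all $\zeta$. Thus $\zeta\mapsto R(b^\zeta(T))$ maps $D$ continuously into $K$.

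For $\zeta\in\partial D$, we have $x^\zeta(1)\in O$ and $\|b^\zeta(1)-\gamma(\zeta)\|\le\varepsilon_1$. This estimate and (7.3) give straight-line homotopies in $N$. Composing them with $R$ yields homotopies of loops in $K$:
$$\gamma\simeq R\circ b^{(\cdot)}(1)\simeq\cdots\simeq R\circ b^{(\cdot)}(T).$$
The last loop extends over $D$, so $\gamma$ is null-homotopic. This contradiction shows that some $x^\zeta$ is a witness. ∎

### 7.6. Proof of Theorem 4.1

In a $\frac1{10}$-perturbation, every reduct has an initial run, so $\theta_\forall$ implies $\theta_\exists$. It suffices to prove the following two claims.

**If $M$ halts, all sufficiently small perturbations satisfy $\theta_\forall$.** Let $T$ be the halting time, and let $\varepsilon\le1/10$. An initial run starts with all $\xi_i\in[4/5,1]$. Along the corresponding nominal run,
$$\xi_i(t)/\xi_0(t)=\alpha_i2^{-n_i(t)},\qquad\alpha_i\in[\tfrac45,\tfrac54].$$
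This ratio lies in $[4/5,5/4]$ if $n_i(t)=0$. It is at most $5/8$ if $n_i(t)>0$, and at least $8/5$ if $n_i(t)<0$. It is thus bounded away from both thresholds $3/4$ and $3/2$. Also, $\xi_0(t)\ge\frac45\,2^{-T}$ for $t\le T$. By Remark 2.3, for small enough $\varepsilon$, all flags of all initial runs are correct up to time $T$.

A run live at $T$ would follow the computation of $M$ and have $q(T)=q_H$, which is impossible. This proves (H) and shows that the remaining conditions concern only times before $T$.

Conditions (E) and (U) follow from correctness of the flags. If $\mathsf{red}(\pi,\pi')$ holds, the two runs have the same $n_i(t)$ for $i=1,2$ and for each track that is mixed at $t$. Correctness then gives $\mathsf{same}(\pi,\pi')$.

**If some $\frac1{10}$-perturbation satisfies $\theta_\exists$, then $M$ halts.** Fix $t$ and $i\in\{3,4\}$. We show that $a_i(t)$ is correct on every run $\pi$ live at $t$. The proof is by induction on the number of nonzero entries of track $i$ before $t$.

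If the track is not mixed at $t$, its sum vanishes exactly when all these entries vanish, so (U) applies. Otherwise, let $\pi'$ be a witness for $\pi$ in $\theta_\exists$. It is initial and has the same $q,d_1,d_2$ as $\pi$. By $\mathsf{same}$, it also has the same flags $a_1,a_2$ up to time $t$. Hence $\pi'$ is live at $t$. Its track $i$ has two fewer nonzero entries before $t$, and the same sum. Its flag $a_i(t)$ is correct by induction, and equals that of $\pi$ by $\mathsf{same}$. This completes the induction.

Now construct a run from a state with all $\xi_i=1$, choosing its inputs successively. Set $q(0)=q_0$. At time $s$, read the measured flags, define $q(s+1),d_1(s),d_2(s)$ by (4.1), and set $(d_3(s),d_4(s))=(d_1(s),d_2(s))$.

While this run is live, flags 3 and 4 are correct. By (E), so are flags 1 and 2. The sequence $q$ therefore follows the computation of $M$ up to and including the first time $t$ at which the run is not live. Such a time exists by (H). By construction, the only possible cause is $q(t)=q_H$. Thus $M$ halts. ∎

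### 7.7. Proof of Lemma 5.1

We use the following standard facts [GTW02]. LTL formulas translate effectively into deterministic parity automata. Alternating parity word automata translate effectively into Büchi automata, for which language inclusion is decidable. Parity games are determined.

The relation $\operatorname{Post}$ and the finite set of types that occur are computable by quantifier elimination. Form an alternating parity automaton over the types. Its states are pairs consisting of a token position and a state of a deterministic parity automaton for $\psi$. One transition describes one round, with Eloise's choices as disjunctions and Abelard's as conjunctions. It accepts exactly the sequences for which Eloise wins. The admissible sequences form an $\omega$-regular language, so the required inclusion is decidable.

Suppose that $\eta$ certifies the instance, and let $x_1,\dots,x_k$ be nominal runs. Their sequence of types is admissible. We use Eloise's winning strategy for it to build a nominal run $x$.

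If she starts on an index $i$, put $x(0)=x_i(0)$, and copy the inputs of $x_i$ as long as the token stays there. If she starts on a cell, take any $x(0)$ in that cell. Whenever she chooses $U$, apply any input in $U$.

Let Abelard always choose the actual label and the cell of the actual next state. Inductively, $x(t)$ lies in the current cell, so his moves are legal. The labels of the play are $L(x_1(t),\dots,x_k(t),x(t))$, and they satisfy $\psi$. ∎

### 7.8. Proof of Lemma 5.2

By determinacy, Abelard has a winning strategy for some admissible sequence $(\tau_t)$. Choose $a(t)\in X^k$ of type $\tau_t$. For all $i,t$, choose a set $U_i(t)$ witnessing admissibility and an input $w_i(t)\in U_i(t)$. We implement the strategy by storing the history of the play in the exact position of the state within its cell.

A *node of depth $t$* is a partial play consistent with the strategy, ending just after the label of round $t$ is determined. There are finitely many nodes of each depth. Each move of Eloise at a node determines one child. For each $i$, exactly one node $\nu_i(t)$ of depth $t$ has the token on $i$. At depth 0 there is also exactly one node for each cell.

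For each node $\nu$ of depth $t$, choose two points in its current cell.

- The *code* $e(\nu)$ is chosen so that distinct nodes of equal depth have distinct codes. This is possible because cells are infinite.
- The *measurement* $m(\nu)$ is chosen so that $L(a(t),m(\nu))$ is the last label of $\nu$. This is possible by the definition of types. We take $m(\nu_i(t))=a_i(t)$.

At time $t\ge1$, the point $e(\nu)$ *represents* the node $\nu$ of depth $t$. At time 0, the point $e(\nu_i(0))$ represents $\nu_i(0)$. Every other point represents the node of depth 0 whose token is on the cell containing that point.

If $x$ represents $\nu$ at time $t$, put
$$h_t(x)=m(\nu),\qquad g_t(x,w)=e(\nu').$$
Here $\nu'=\nu_i(t+1)$ if $\nu=\nu_i(t)$ and $w=w_i(t)$. Otherwise, $\nu'$ is the child obtained when Eloise chooses the set $U$ containing $w$. At all remaining states, put $h_t=\mathrm{id}$ and $g_t=f$.

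These maps are Borel. By the cell diameter bound and (5.1), they form an $\varepsilon(\eta)$-perturbation. The sequences $e_i(t)=e(\nu_i(t))$ are runs of it, with measured states $a_i(t)$. Assign these runs to the universal variables. Every run of the perturbation represents a branch of nodes, and its joint labels with these $k$ runs are the labels on that branch. They violate $\psi$ because Abelard's strategy is winning. Hence the perturbation violates $\phi$.

Suppose now that the original formula is universal. Then only the $k$ runs $e_i$ and their measurements matter. For each $t$, the points $e_1(t),\dots,e_k(t)$ are distinct. Choose continuous functions $\chi_{i,t}:X\times W\to[0,1]$ with disjoint supports and $\chi_{i,t}(e_i(t),w_i(t))=1$. By (5.1) and continuity, the supports can be made so small that $\|f-e_i(t+1)\|\le2\varepsilon(\eta)$ on them. Put
$$g_t=f+\sum_i\chi_{i,t}\cdot\big(e_i(t+1)-f\big).$$
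Similarly, choose continuous $\chi'_{i,t}:X\to[0,1]$, equal to 1 at $e_i(t)$, with disjoint supports within distance $\eta$ of these points. Put
$$h_t(x)=x+\sum_i\chi'_{i,t}(x)\,\big(a_i(t)-x\big).$$
Both maps take values in $X$ by convexity. They form a continuous $2\varepsilon(\eta)$-perturbation with the same $k$ runs and measurements, so it violates the formula. ∎

### 7.9. Proof of Theorem 5.3

**Positive statements.** By Lemma 5.1, the games of Section 5.1 define a certificate scheme. Since $\varepsilon(\eta)\to0$, Lemma 5.2 gives a certificate for every B-robustly true instance with prefix $\forall^p$ or $\forall^{p-1}\exists$. It also gives one for every C-robustly true instance with prefix $\forall^p$.

For $p=1$, both $\phi$ and $\neg\phi$ have one of these prefixes. Searching for certificates for both in parallel decides every B-robust instance.

**Negative statements.** Unused quantifiers do not change truth in any perturbation. A negative result for one prefix therefore passes to every prefix containing it as a subsequence.

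A prefix other than $\forall^p$ and $\forall^{p-1}\exists$ contains $\exists\exists$ or $\exists\forall$. Apply Theorem 4.1 and Lemma 2.6 to $\neg\theta_\forall$ or $\neg\theta_\exists$. This excludes a B-converse theorem, and hence a C-converse theorem, and completes statement 2.

For $\forall^{p-1}\exists$, a C-converse theorem is excluded by Corollary 3.3 if $p\ge2$. If $p=1$, it is excluded by Theorem 3.5 and Lemma 2.6. This completes statement 1.

The formulas $\theta_\forall$, $\theta_\exists$ and their negations realize all four prefixes of length two. By Theorem 4.1, the corresponding instances are B-robust, and their truth values determine whether $M$ halts. This proves statements 3 and 4 for $p\ge2$. Theorem 3.5, applied to its formula and to the negation, proves statement 4 for $p=1$.

For $p\ge2$, we used only $\mathfrak S_\gamma$ and $\mathfrak S_M$. These are polynomial systems with finite input sets, of dimensions 13 and 6. ∎
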